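# Linear Prediction of Structurally Random Measurements: Coding Gain and a Pairwise Criterion for the Marchenko–Pastur Law

Claude

*Autonomous unpublished manuscript*

*Abstract*— Compressive measurements produced by local randomization or random convolution are correlated, and linear prediction has been proposed to lower their bit rate. We study the rate defined by the variances of the prediction residuals, not counting side information. For every signal, this rate is at most an explicit function of the signal's magnitudes (its Fourier magnitudes, for random convolution). When the signal-to-noise ratio is bounded and the sampling fraction is at most one half, the bound is asymptotically exact if and only if an explicit quantity involving only variances and pairwise correlations tends to zero. For the Walsh–Hadamard transform and for random convolution, that quantity is a weighted count of additive quadruples. The underlying inequality is non-asymptotic and holds for every covariance matrix. It also characterizes the Marchenko–Pastur law. A number of independent copies of an isotropic vector $X\in\mathbb R^p$ proportional to $p$ obeys that law if and only if $\|X\|^2/p\to1$ in probability and $p\Pr\{|\langle X,X'\rangle|>\delta p\}\to0$ for every $\delta>0$, where $X'$ is an independent copy.

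## I. INTRODUCTION

A structurally random matrix (SRM) [2] measures a signal $\mathbf x\in\mathbb R^n$ by selecting $m$ random entries of
$$\mathbf z=\sqrt{n/m}\,WR\mathbf x,$$
where $W$ is an orthonormal transform and $R$ is a randomizer. In *local randomization* (LR), $R$ is a diagonal matrix of independent random signs. *Random convolution* (RC) [3] randomizes the phases of the unitary Fourier transform $F\mathbf x$ instead.

### A. Coding of correlated measurements

Haimi-Cohen and Lai [1] gave conditions under which any fixed number of entries of $\mathbf z$ are asymptotically jointly normal. For LR they found
$$\operatorname{cov}\{\mathbf z\}=(n/m)\,W\operatorname{diag}(x_1^2,\dots,x_n^2)\,W^T. \tag{1}$$
For RC the same formula holds with $F^*$, $F$ and $|(F\mathbf x)_k|^2$ in place of $W$, $W^T$ and $x_k^2$. They proposed to send a model of this covariance as side information, and to apply linear prediction within small groups of strongly correlated measurements.

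They did not determine how many bits prediction saves, or whether small groups capture the saving. Other analyses of measurement coding treat fully random matrices [4], or blocks of fixed size after several randomized transforms [5]. If all entries of $\mathbf z$ are sent, the saving is given by the Szegő–Kolmogorov formula. After random selection it is governed by the determinant of a random principal submatrix of (1), which depends on the eigenvectors as well as the eigenvalues.

### B. Spectra of randomly selected rows

Such submatrices are understood under strong genericity assumptions. For the Fourier transform with an independent random spectrum, they behave as if the eigenvectors were Haar distributed [6], [7]. Haikin, Zamir and Gavish [8] observed the same behavior in deterministic tight frames, and it was proved for frames whose coherence is close to the Welch bound [9], [10]. Recent universality results assume off-diagonal entries of size $n^{-1/2+o(1)}$ or similar delocalization [11], [12]. In the opposite direction, the fourth spectral moment is known to involve the fourth powers of the correlations [13].

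Selection with replacement leads to sample covariance matrices. Here concentration of all bounded quadratic forms implies the Marchenko–Pastur (MP) law [14], but is not necessary for it. Yaskov [15] gave a necessary and sufficient condition, stated through quadratic forms in the resolvent of the sample matrix itself. For binary linear codes, dual distance five is sufficient [16]. We know of no earlier criterion that is necessary and sufficient and involves only pairs of vectors.

### C. Contribution

Theorem 1 compares the rate of linear prediction with a formula that depends only on the eigenvalues of the covariance. It bounds their difference from above and from below in terms of pairwise correlations, with absolute constants and no structural assumption. Thus dependence among many measurements cannot spoil the formula unless it is already visible in pairs.

Theorem 2 specializes this to SRMs. It also exhibits signals for which full prediction saves a constant number of bits per measurement, while every predictor of order $o(m)$ saves asymptotically nothing. Theorem 3 and its corollary identify exactly which real tight frames have MANOVA spectra, and which isotropic vectors obey the MP law.

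The proof compares independent selection with a determinantal process. The averaging argument behind the easy bound, Theorem 1(a), is known [17]. Determinantal substitutes for independent designs appear in [18], and revealing a determinantal process in random order appears in [19]. Lemma 1(c) follows the coupling arguments of [20], [21]. The main new step is Lemma 1(a): small pairwise correlations stay small while almost all of the process is revealed.

Sec. II states the general result and Sec. III applies it to LR and RC. Sec. IV treats spectra, and Sec. V discusses limitations. The proofs are in the appendices.

## II. GENERAL PROPERTIES OF RANDOMLY SELECTED MEASUREMENTS

### A. Notation

Each index in $\{1,\dots,n\}$ is selected independently with probability $\alpha\in(0,1)$. The selected set is $\Omega$ and its law is $\nu$. Put
$$m=\alpha n,\qquad \beta=\alpha(1-\alpha).$$
$C_A$ is the principal submatrix of $C$ indexed by $A$. Logarithms are natural. $\mathrm{KL}$ denotes relative entropy, and $d(a\|b)$ is its value for two Bernoulli laws. $K$ is an absolute constant that may change from line to line.

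### B. The rate of linear prediction

Quantize the prediction residuals with a subtractively dithered uniform quantizer of step $\Delta$, and let $D=\Delta^2/12$. Each reconstructed measurement then equals the true one plus independent uniform noise of variance $D$. Predict each measurement linearly from the earlier reconstructions. If its residual has variance $Dv_i$, the entropy of its codeword given the dither is at most
$$\tfrac12\log(1+v_i)+\tfrac12\log(\pi e/6);$$
see [22], [23]. The last term is the usual 0.254 bit.

Let $C=\operatorname{cov}\{\mathbf z\}/D$. For the best predictors, the numbers $1+v_i$ are the Cholesky pivots of $I+C_\Omega$. Hence the expected sum of the terms $\frac12\log(1+v_i)$ is $J/2$, where
$$J\triangleq E\log\det(I+C_\Omega). \tag{2}$$
We call $J/2$ the *rate of linear prediction*.

Let $s=\max_jC_{jj}$ be the signal-to-noise ratio. Adding one index raises the log-determinant by an amount in $[0,\log(1+s)]$. Selecting exactly $m$ indices without replacement therefore changes (2) by at most $\sqrt m\log(1+s)$.

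### C. The rate law

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $C$. For $0<\eta<1$ put
$$M=\eta I+\eta(1-\eta)\,C(I+\eta C)^{-1}. \tag{3}$$
Then $\eta I\preceq M\prec I$, and $\operatorname{tr}M$ increases strictly from $0$ to $n$ with $\eta$. Fix $\eta$ by the equation $\operatorname{tr}M=m$. Define
$$g_k=\frac{\eta\lambda_k}{1+\eta\lambda_k},\qquad J^*=\sum_{k=1}^n\log(1+\eta\lambda_k)+n\,d(\alpha\|\eta). \tag{4}$$
The eigenvalues of $M$ are $\eta+(1-\eta)g_k$. It follows that
$$\alpha/(1+s)\le\eta\le\alpha,\qquad \textstyle\sum_kg_k\le m. \tag{5}$$
The derivative in $\eta$ of the expression for $J^*$ is $(\operatorname{tr}M-m)/(\eta(1-\eta))$, so the chosen $\eta$ minimizes it. Finally, define
$$\varepsilon\triangleq\frac1{\beta n}\Big[\sum_i|M_{ii}-\alpha|+\sum_{i\ne j}\min\{M_{ij}^2,\;M_{ij}^4/\beta^2\}\Big]. \tag{6}$$
The first sum measures unequal variances and the second measures strong pairwise correlations.

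*Theorem 1 (rate of linear prediction):* There are absolute constants $c_1,c_2>0$ such that, for every real positive semidefinite $C$ and every $0<\alpha<1$:

(a) $J\le J^*$.

(b)
$$c_1\varepsilon^4\ \le\ \frac{J^*-J}{\beta n}\ \le\ c_2\,\varepsilon^{1/30}\log(1+s). \tag{7}$$

(c)
$$\Big|E\operatorname{tr}\big[C_\Omega(I+C_\Omega)^{-1}\big]-\sum_kg_k\Big|\le2\sqrt{m(J^*-J)}\quad\square.$$

For bounded $s$ and $m\le n/2$, part (b) says that $J=J^*-o(m)$ if and only if $\varepsilon\to0$. The expectation in (c), multiplied by $D$, is the total squared error of the measurements after Wiener filtering. So when $\varepsilon\to0$, both the rate and this error are explicit.

### D. Comparison with determinantal selection

A random set $\Omega'$ is *determinantal* with kernel $M$ if $\Pr\{A\subseteq\Omega'\}=\det M_A$ for every $A$. Theorem 1 rests on the following lemma.

*Lemma 1:* Let $M$ be any real symmetric matrix with $0\prec M\prec I$ and $\operatorname{tr}M=\alpha n$. Let $\mu$ be its determinantal law, and define $\varepsilon$ by (6). Put
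$$w=(\beta n)^{-1}\min E|\Omega\triangle\Omega'|,$$
where the minimum is over couplings of $\Omega\sim\nu$ and $\Omega'\sim\mu$. Then:

(a) $w\le87\,\varepsilon^{1/30}$.

(b) $\varepsilon\le K\sqrt w$.

(c) $\mathrm{KL}(\nu\|\mu)\ge\beta n\,w^2/24$ □.

## III. LOCAL RANDOMIZATION AND RANDOM CONVOLUTION

### A. The coding gain

By (1), $\lambda_k=x_k^2/(\alpha D)$ for LR. Writing $\eta=\kappa\alpha$ gives
$$J^*=\min_{0<\kappa\le1}\Big\{\sum_k\log\big(1+\kappa x_k^2/D\big)+n\,d(\alpha\|\kappa\alpha)\Big\}. \tag{8}$$
For RC, replace $x_k$ by $|(F\mathbf x)_k|$. The bound $J\le J^*$ holds for every signal and every orthonormal transform. For fixed $\kappa$ and $m\ll n$, the last term of (8) is approximately $m(\kappa-1-\log\kappa)$.

For the Walsh–Hadamard transform (WHT), index the signal by the group $\mathbb Z_2^{\log_2n}$. For RC, index the frequencies by $\mathbb Z_n$. In both cases $C_{jj}=s=\|\mathbf x\|_2^2/(mD)$ for all $j$, so the rate without prediction is $\frac m2\log(1+s)$. For a nonnegative function $g$ on the group, define its *excess additive energy*
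$$\mathcal E(g)\triangleq\sum_{a+b=a'+b'}g_ag_bg_{a'}g_{b'}-\frac1n\Big(\sum_ag_a\Big)^4 .$$
For a set $T$, write $\mathcal E(T)$ for the value at its indicator.

*Theorem 2 (coding gain of SRMs):* Consider LR with the WHT, or RC, with $n\ge4$ and $m\le n/2$.

(a) With $g$ as in (4),
$$\tfrac18\,\mathcal E(g)/m^3\le\varepsilon\le8\,\mathcal E(g)/m^3 .$$

(b) For the WHT, arrange any given entries of $\mathbf x$ in uniformly random order. The mean of $J^*-J$ over the arrangements is at most $Km^{29/30}\log(1+s)$.

(c) Suppose that $\mathbf x$ (for RC, $F\mathbf x$) has constant magnitude on a support $T$ of size $k$. If $s>0$ is fixed and $k/m$ stays between two positive constants, then
$$J=J^*-o(m)\iff\mathcal E(T)=o(k^3).$$

(d) Let the signal have constant magnitude on $T$ as in (c). Predict each measurement from at most $r$ earlier reconstructions, chosen with full knowledge of $\Omega$ and $\mathbf x$. Let $J_r=E\sum_{i\in\Omega}\log(1+v_i)$. Then
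$$\log(1+s)-J_r/m\le s^2\sqrt{rm\,\mathcal E(T)}\,/k^2\quad\square.$$

By (b), for the WHT with bounded $s$ and $m\to\infty$, formula (8) is the exact worst case over signals with given magnitudes, up to $o(m)$.

### B. Consequences for coder design

Take $k=m\to\infty$ and $m/n\to0$ in (c). Then
$$J^*/m\to\log(1+\kappa s)+\kappa-1-\log\kappa,\qquad 1-\kappa=s\kappa^2.$$
This limit is $\log s-1+o(1)$ for large $s$. The guaranteed saving therefore approaches half a nat, or 0.72 bit, per measurement.

If $\mathcal E(T)=o(k^3)$, full linear prediction saves exactly the guaranteed amount. By (d), the groups of fixed size proposed in [1, Appendix A] save asymptotically nothing. If $\mathcal E(T)=O(k^2)$, as for a typical support under the WHT, any nonvanishing saving requires a predictor of order proportional to $m$.

At the other extreme, let $T$ be a subgroup. The entries of $\mathbf z$ then fall into $k$ mutually uncorrelated classes of identical entries. Hence $J/m\to E\log(1+sN)$, where $N$ is Poisson with mean one. For large $s$ this is $(1-e^{-1})\log s+O(1)$. So additive structure gives an extra saving, and the factor $\log(1+s)$ in (7) cannot be removed.

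## IV. THE MANOVA AND MARCHENKO–PASTUR LAWS

Let $G$ be the Gram matrix of a tight frame of $n$ vectors in $\mathbb R^p$ with average squared norm one. Equivalently, $(p/n)G$ is an orthogonal projection of rank $p$. Consider a sequence of such frames with
$$m\to\infty,\qquad p/m\to\gamma\in(0,\infty),\qquad \alpha\to\alpha_0\in[0,1).$$
Let $\mathcal W$ be the limiting spectral law of $G_\Omega$ when the projection is Haar distributed. This is the rescaled MANOVA law [24] if $\alpha_0>0$, and the MP law for Gram matrices if $\alpha_0=0$.

*Theorem 3 (spectra of random subframes):* The following are equivalent.

(i) The empirical spectral distribution of $G_\Omega$ converges weakly to $\mathcal W$ in probability.

(ii) For at least one $t>0$,
$$m^{-1}E\log\det(I+tG_\Omega)\to\int\log(1+tx)\,d\mathcal W(x).$$

(iii) $n^{-1}\sum_i|G_{ii}-1|\to0$ and, for every $\delta>0$,
$$\frac m{n^2}\,\#\{(i,j):i\ne j,\ |G_{ij}|>\delta\}\to0\quad\square.$$

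For unit-norm tight frames, it is therefore enough that the coherence tends to zero, however slowly.

*Corollary:* For each $p$, let $X\in\mathbb R^p$ be a random vector with $EXX^T=I$. Let $X',X_1,\dots,X_m$ be independent copies, with $p/m\to\gamma\in(0,\infty)$. The empirical spectral distribution of $m^{-1}\sum_iX_iX_i^T$ converges weakly in probability to the MP law with ratio $\gamma$ if and only if
$$\frac{\|X\|_2^2}p\to1\ \text{in probability},\qquad p\,\Pr\{|\langle X,X'\rangle|>\delta p\}\to0\ \text{ for every }\delta>0\quad\square. \tag{9}$$

No independence among the coordinates is assumed, and no moment beyond the second.

For example, let $X$ be the $\pm1$ image of a uniform word of a binary linear code with length $p$ and dual distance at least three. Then $E\langle X,X'\rangle^4=3p^2-2p+24A_4$, where $A_4$ counts the dual words of weight four. Since $|\langle X,X'\rangle|\le p$ and $E\langle X,X'\rangle^2=p$, condition (9) is equivalent to $E\langle X,X'\rangle^4=o(p^3)$. So the MP law holds if and only if $A_4=o(p^3)$. The sufficient condition of [16] requires $A_4=0$.

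## V. DISCUSSION

The saving from linear prediction has two sources. One is the spread of the signal's magnitudes. It is always available and is given by (8), but collecting it may require a long predictor. The other is measured by $\varepsilon$, and for the WHT and RC it comes from additive structure in the signal's power. When $\varepsilon$ does not vanish, (7) bounds this second part but does not evaluate it. We have not tried to optimize the exponents in (7).

Side information must be paid for separately, but the covariance need not be sent exactly. If the predictor is designed for an envelope $\hat x_k\ge|x_k|$, then by (1) the true residual variances are at most the designed ones. Hence (8), evaluated at the envelope, remains a valid bound.

Finally, (2) is a second-order rate. A nonlinear coder that exploits the discreteness of the random signs may do better.

## APPENDIX A: DETERMINANTAL SELECTION

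We use the following facts from [25], [26]. Let $M$ be real symmetric with $0\prec M\prec I$. Write $\xi_i$ for the indicator of $i\in\Omega'$, and put $\sigma_i^2=M_{ii}(1-M_{ii})$.

*Point probabilities:* If $M=L(I+L)^{-1}$, then $\mu(A)=\det L_A/\det(I+L)$. The complement of $\Omega'$ is determinantal with kernel $I-M$.

*Conditioning:* Given $\xi_l$, the remaining indices form a determinantal set with kernel
$$M_{ij}-\chi M_{il}M_{lj},\qquad \chi=(\xi_l-M_{ll})/\sigma_l^2. \tag{10}$$
This kernel again lies strictly between $0$ and $I$.

*Negative association:* The law of the remaining set given $\xi_l=1$ is stochastically dominated by its law given $\xi_l=0$.

Since $M^2\preceq M$, we also have
$$\sum_{j\ne l}M_{lj}^2\le\sigma_l^2. \tag{11}$$

*Proof of Lemma 1:* Taking complements preserves $\varepsilon$, $w$ and the relative entropy. We may thus assume $\alpha\le1/2$, so that $\beta\le\alpha\le2\beta$. The independent coupling gives $w\le2$.

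**(a)** The cases $\varepsilon=0$ and $\varepsilon\ge1$ are immediate, so let $0<\varepsilon<1$.

*Step 1: the coupling.* Give each index $i$ a uniform variable $U_i$ on $[0,1]$ and an exponential clock of rate one, all independent. Put $\Omega=\{i:U_i\le\alpha\}$.

We construct $\Omega'$ in continuous time, and in this part $M$ denotes the current conditional kernel. An index is *active* if it has not been revealed and has satisfied $|M_{ii}-\alpha|\le\beta/10$ at all times so far. An unrevealed index that violates this inequality is *retired* for good, and its clock is ignored.

When the clock of an active index $l$ rings, reveal $\xi_l=1\{U_l\le M_{ll}\}$ and update the kernel by (10). At a time $\tau$, chosen below, stop and draw all unrevealed $\xi_i$ from their conditional law, using fresh randomness. Each $U_l$ is independent of the history before its use, so $\Omega'\sim\mu$.

*Step 2: correlations grow at a bounded rate.* Let $B$ be the matrix on the active indices with $B_{ij}=M_{ij}^2$ for $i\ne j$ and zero diagonal. Put $Q=\beta^{-2}\operatorname{tr}B^2$. Active indices satisfy
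$$0.9\alpha\le M_{ii}\le1.1\alpha,\qquad 1-M_{ii}\ge0.475,\qquad 0.9\beta\le\sigma_i^2\le1.1\beta .$$
Hence $B_{il}\le M_{ii}M_{ll}\le\frac{11}9M_{ll}^2\le6\sigma_l^4$. Together with (11), this gives
$$\|B\|\le1.1\beta,\qquad (B^2)_{ll}\le6\sigma_l^6. \tag{12}$$
Also $B_{ij}\le5\beta^2$, so initially $Q_0\le5\varepsilon\beta n$.

When $l$ is revealed, the variable $\chi$ in (10) satisfies
$$E\chi=0,\qquad E\chi^2=\sigma_l^{-2},\qquad E\chi^4\le\sigma_l^{-6}.$$
For any centered variable $Y$ and real $x$, the inequality $4xY^3\le2x^2Y^2+2Y^4$ gives
$$E(x+Y)^4\le x^4+8x^2EY^2+3EY^4 .$$
Apply this to each off-diagonal entry. Removing indices from the active set can only decrease $Q$. The conditional expected rate of increase of $Q$ is therefore at most
$$\beta^{-2}\sum_{l\ \text{active}}\Big[8\sigma_l^{-2}(B^3)_{ll}+3\sigma_l^{-6}\big((B^2)_{ll}\big)^2\Big]\le10Q+18Q .$$
Here we used (12), $(B^3)_{ll}\ge0$, and $\operatorname{tr}B^3\le\|B\|\operatorname{tr}B^2$. The process has finitely many states, so Gronwall's inequality applies and yields
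$$EQ_t\le5\varepsilon\beta n\,e^{28t}. \tag{13}$$

*Step 3: the marginals move little.* Let $u_i(t)$ be $M_{ii}$ at time $t$, frozen when $i$ ceases to be active. For a retired index we keep the first value outside the window. For a revealed index we keep the value just before it was revealed.

By (10), each $u_i$ is a martingale. The sum of their variances grows at the rate
$$E\sum_{l\ \text{active}}\sigma_l^{-2}(B^2)_{ll}\le(\beta/0.9)\,EQ_t.$$
By (13), $\sum_iE(u_i(\tau)-u_i(0))^2\le\varepsilon\beta^2n\,e^{28\tau}$. The Cauchy–Schwarz inequality and (6) now give
$$\sum_iE|u_i(\tau)-\alpha|\le\beta n\big(\varepsilon+\sqrt\varepsilon\,e^{14\tau}\big). \tag{14}$$

*Step 4: counting disagreements.* Write $u_i=u_i(\tau)$. There are three kinds of index.

- A revealed index lies in $\Omega\triangle\Omega'$ with conditional probability $|u_i-\alpha|$.
- For a retired index, condition on the history up to its retirement. The probability is at most $u_i+\alpha\le|u_i-\alpha|+4\beta\le41|u_i-\alpha|$.
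- An index is still active at time $\tau$ with probability at most $e^{-\tau}$. In that case the conditional probability is at most $u_i+\alpha\le5\beta$.

With (14), these give
$$w\le41\big(\varepsilon+\sqrt\varepsilon\,e^{14\tau}\big)+5e^{-\tau}.$$
Choosing $e^{-\tau}=\varepsilon^{1/30}$ proves (a).

**(b)** Now $M$ and $B$ denote their initial values, and $(\Omega,\Omega')$ is an optimal coupling. Comparing marginals gives
$$\sum_i|M_{ii}-\alpha|\le w\beta n.$$
An index that is not initially active has $M_{ii}\le21|M_{ii}-\alpha|$. By (11), the pairs containing such an index contribute at most $42w\beta n$ to the second sum in (6). Hence
$$\varepsilon\beta n\le43\,w\beta n+Q_0. \tag{15}$$

Extend $B$ by zeros, and put $H(A)=\sum_{i,j\in A}B_{ij}$. Since $\Pr\{i,j\in\Omega'\}=M_{ii}M_{jj}-M_{ij}^2$,
$$EH(\Omega)-EH(\Omega')=\sum_{i,j}B_{ij}\big(\alpha^2-M_{ii}M_{jj}+B_{ij}\big)\ge\beta^2Q_0-K\beta^3nw .$$
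The last step uses the row sums of $B$, and the bound $|\alpha^2-M_{ii}M_{jj}|\le1.1\alpha(|M_{ii}-\alpha|+|M_{jj}-\alpha|)$ for active $i,j$.

For an upper bound, put $h_i=\sum_{j\in\Omega}B_{ij}$. Then
$$H(\Omega)-H(\Omega')\le2\sum_{i\in\Omega\setminus\Omega'}h_i .$$
The variable $h_i$ is independent of the event $i\in\Omega$, and
$$Eh_i^2\le\Big(\alpha\sum_jB_{ij}\Big)^2+\alpha\sum_jB_{ij}^2\le K\beta^4 .$$
By the Cauchy–Schwarz inequality,
$$EH(\Omega)-EH(\Omega')\le2\,(w\beta n)^{1/2}(K\beta^5n)^{1/2}.$$
As $w\le2$, it follows that $Q_0\le K\beta n\sqrt w$. Substituting in (15) proves (b).

**(c)** Let $\mu_l$ be the law obtained by drawing the first $l$ indicators from $\nu$, and the rest from the conditional law of $\mu$. Thus $\mu_0=\mu$ and $\mu_n=\nu$. Let $q_l$ be the conditional probability under $\mu$ that $\xi_l=1$, given the first $l-1$ indicators. Put $A=\sum_lE_\nu|q_l-\alpha|$.

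Couple $\mu_{l-1}$ and $\mu_l$ so that the first $l-1$ indicators agree and the $l$th differs with probability $|q_l-\alpha|$. If it agrees, take the remaining sets equal. If it differs, take them nested, which negative association allows. The expected size of their difference is then the difference of the traces of the two kernels (10). By (11) this is at most one. The triangle inequality gives $w\beta n\le2A$.

By the chain rule, the bound $d(a\|b)\ge(a-b)^2/(2\max\{a,b\})$, and the Cauchy–Schwarz inequality,
$$\mathrm{KL}(\nu\|\mu)=\sum_lE_\nu\,d(\alpha\|q_l)\ge\sum_lE_\nu\frac{(q_l-\alpha)^2}{2(\alpha+|q_l-\alpha|)}\ge\frac{A^2}{2(\alpha n+A)} .$$
The last expression increases with $A$. Substituting $A=w\beta n/2$, and using $\alpha\le2\beta$ and $w\le2$, proves (c) □.

## APPENDIX B: PROOFS OF THE THEOREMS

*Proof of Theorem 1:* (a) Let $f(A)=\log\det(I+C_A)$. The matrix (3) equals $L(I+L)^{-1}$ for $L=\frac\eta{1-\eta}(I+C)$. Its determinantal law is therefore
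$$\mu(A)=\frac{\eta^{|A|}(1-\eta)^{n-|A|}\,e^{f(A)}}{\det(I+\eta C)} .$$
Hence, for every $\eta\in(0,1)$,
$$\mathrm{KL}(\nu\|\mu)=\log\det(I+\eta C)+n\,d(\alpha\|\eta)-J. \tag{16}$$
For the chosen $\eta$ this equals $J^*-J$, which is thus nonnegative.

(b) The lower bound follows from (16) and Lemma 1(b), (c).

For the upper bound, note that $\log(\mu(A)/\nu(A))$ is $f(A)$ plus an affine function of $|A|$. Both laws have mean size $m$. Therefore
$$J^*-J\le\mathrm{KL}(\nu\|\mu)+\mathrm{KL}(\mu\|\nu)=Ef(\Omega')-Ef(\Omega).$$
Adding an index changes $f$ by at most $\log(1+s)$. So the right side is at most $w\beta n\log(1+s)$, and Lemma 1(a) applies.

(c) The function $\phi(t)=E\log\det(I+e^tC_\Omega)$ is convex, and $\phi'(0)$ is the expectation in the statement. Apply (16) to $e^tC$, keeping $\eta$ fixed. For $|t|\le1$, using (5),
$$J+t\phi'(0)\le\phi(t)\le J^*+\sum_k\log\big(1+g_k(e^t-1)\big)\le J^*+t\sum_kg_k+mt^2 .$$
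If $J^*-J\le m$, optimizing over $t$ of either sign gives the claim. Otherwise the claim is trivial, because $\phi'(0)$ and $\sum_kg_k$ both lie in $[0,m]$ □.

*Proof of Theorem 2:* (a) Let $\hat g(h)=\sum_ag_a\psi_h(a)$, where the $\psi_h$ are the characters of the group. By (1) and (3), $M_{ii}=\alpha$, and $|M_{ij}|=(1-\eta)|\hat g(i-j)|/n$ for $i\ne j$. Orthogonality of the characters gives
$$\sum_{h\ne0}|\hat g(h)|^4=n\,\mathcal E(g). \tag{17}$$
Since $|M_{ij}|\le\alpha\le2\beta$, the minimum in (6) lies between $M_{ij}^4/(4\beta^2)$ and $M_{ij}^4/\beta^2$. So $\varepsilon$ is between $1/4$ and $1$ times
$$\frac{(1-\eta)^4}{(1-\alpha)^3}\cdot\frac{\mathcal E(g)}{m^3}.$$
The first factor lies in $[1/2,8]$, because $\eta\le\alpha\le1/2$.

(b) Rearranging $\mathbf x$ leaves $s$, $\eta$ and $J^*$ unchanged. For $h\ne0$, $\hat g(h)$ is distributed as $\sum_ag_ab_a$, where $\mathbf b$ is a uniform sign vector with zero sum. The product of two distinct signs has negative mean. The product of four distinct signs has mean $3/((n-1)(n-3))$. Since $0\le g_a\le1$, (5) gives
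$$E\hat g(h)^4\le3\|g\|_2^4+\frac{3\|g\|_1^4}{(n-1)(n-3)}\le7m^2 .$$
By (17) and part (a), $E\varepsilon\le56/m$. Now apply (7) and Jensen's inequality.

(c) Here $g=g_01_T$, and the nonzero eigenvalue of $C$ is $sn/k$. By (5), $\eta sn/k\ge\frac s{1+s}\cdot\frac mk$. Thus $g_0\le1$ is bounded away from zero, and the claim follows from (a) and (7).

(d) Suppose measurement $i$ is predicted from the set $A_i$. Since $(I+C_{A_i})^{-1}\preceq I$, we have $v_i\ge s-\sum_{j\in A_i}C_{ij}^2$. As $v_i\ge0$, it follows that
$$\log(1+s)-\log(1+v_i)\le\sum_{j\in A_i}C_{ij}^2 .$$
Sum over $i\in\Omega$ and apply the Cauchy–Schwarz inequality:
$$m\log(1+s)-J_r\le(rm)^{1/2}\Big(\alpha^2\sum_{i\ne j}C_{ij}^4\Big)^{1/2}.$$
By (17), $\sum_{i\ne j}C_{ij}^4=n^2s^4\mathcal E(T)/k^4$, which gives the claim □.

*Proof of Theorem 3:* We begin with three observations.

*Reformulation of (iii).* Condition (iii) is equivalent to
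$$\Theta\triangleq\frac1n\sum_i|G_{ii}-1|+\frac m{n^2}\sum_{i\ne j}\min\{G_{ij}^2,G_{ij}^4\}\to0. \tag{18}$$
One direction is Markov's inequality. For the other, use the identity
$$\sum_jG_{ij}^2=(n/p)\,G_{ii}. \tag{19}$$
Under (iii), it shows that the pairs containing an index with $G_{ii}>2$ contribute $o(1)$ to (18). All other entries are at most $2$ in magnitude. Those exceeding $\delta$ contribute $o(1)$, and the rest contribute at most $\delta^2m/p$.

*The quantities in Theorem 1.* Take $C=tG$, and write $\eta=\kappa\alpha$. Then $M=\eta I+(\alpha-\eta)G$, and $\kappa$ is the unique solution in $(0,1)$ of
$$1-\kappa=\frac{(1-\kappa\alpha)\,\kappa t}{1+\kappa tm/p}.$$
Hence $\kappa$ converges to a limit in $(0,1)$. It follows that $\varepsilon$ and $\Theta$ are within constant factors of each other. It also follows that $J^*/m$ converges to a number $\mathcal J(t)$ depending only on $t$, $\gamma$ and $\alpha_0$.

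*The mean spectrum.* Let $\bar F$ be the expected eigenvalue counting measure of $G_\Omega$, divided by $m$. It is a probability measure with mean one. So the sequence $\bar F$ is tight, $\log(1+tx)$ is uniformly integrable, and
$$J/m=\int\log(1+tx)\,d\bar F(x).$$
By interlacing, changing one selector changes the number of eigenvalues below any given point by at most one. The Efron–Stein inequality bounds the variance of that number by $m$. Thus (i) is equivalent to $\bar F\Rightarrow\mathcal W$.

*(iii) implies (i).* Suppose first that the diagonal of $G$ is bounded. Theorem 1 gives $J/m\to\mathcal J(t)$ for every $t>0$. These integrals determine any limit of $\bar F$, since their derivative in $t$ determines its Stieltjes transform. Hence $\bar F$ converges to a law depending only on $\gamma$ and $\alpha_0$.

In general, replace each frame vector $a_i$ with $G_{ii}>2$ by $\lceil G_{ii}\rceil$ copies of $a_i/\sqrt{\lceil G_{ii}\rceil}$. This preserves tightness of the frame, and by (iii) it involves only $o(n)$ old and new vectors. After rescaling by $1+o(1)$, the new frame has bounded diagonal, and by (19) it still satisfies (18). The two selected subframes can be coupled to share all but $o(m)$ vectors in expectation. By interlacing they have the same limiting spectrum.

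A Haar projection has $E(G_{ii}-1)^2=O(1/p)$ and $EG_{ij}^4=O(p^{-2})$, so it satisfies (18) in probability. The common limit is therefore $\mathcal W$. In particular,
$$\mathcal J(t)=\int\log(1+tx)\,d\mathcal W(x). \tag{20}$$

*(i) implies (ii).* This follows from uniform integrability.

*(ii) implies (iii).* By (20), condition (ii) says that $J^*-J=o(m)$ for one value of $t$. The lower bound in (7) does not involve $s$, so it gives $\varepsilon\to0$. This is equivalent to (18) □.

*Proof of the Corollary:* Put $\rho=\langle X,X'\rangle/p$. The variable $\|X\|_2^2/p$ is nonnegative with mean one, so it converges to one in probability exactly when it does so in $L^1$. Also $E[\rho^2\mid X]=\|X\|_2^2/p^2$, which plays the role of (19). The argument for (18) then shows that (9) is equivalent to
$$\Theta_X\triangleq E\big|\|X\|_2^2/p-1\big|+m\,E\min\{\rho^2,\rho^4\}\to0 .$$

Draw $n$ independent copies of $X$, and put
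$$\hat\Sigma=n^{-1}\sum_{i=1}^nX_iX_i^T,\qquad G_{ij}=X_i^T\hat\Sigma^{-1}X_j/p .$$
When $\hat\Sigma$ is invertible, $(p/n)G$ is an orthogonal projection of rank $p$. Fix $p$ and $m$ and let $n\to\infty$. The laws of large numbers for averages and for U-statistics give $\hat\Sigma\to I$ and $\Theta\to\Theta_X$ in probability. So we can choose $n=n(p)$ large enough that, as $p\to\infty$,
$$m/n\to0,\qquad \|\hat\Sigma-I\|\to0,\qquad \Theta-\Theta_X\to0,$$
the last two in probability.

The vectors indexed by $\Omega$ form an independent sample of size $m(1+o(1))$. Hence $G_\Omega$ has the same limiting spectrum, if any, as the Gram matrix $(\langle X_i,X_j\rangle/p)_{i,j\le m}$.

Apply Theorem 3 conditionally on the $n$ vectors. For either implication, every subsequence has a further subsequence along which the hypothesis holds for almost every realization of these vectors. Therefore the spectrum of the Gram matrix converges to $\mathcal W$ if and only if $\Theta_X\to0$.

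The nonzero eigenvalues of the Gram matrix are $m/p$ times those of the sample covariance matrix. Gaussian vectors satisfy (9) and obey the MP law, so convergence to $\mathcal W$ is exactly the MP law □.
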